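# Minimax Estimation of the Integrated Variance in Nonparametric Regression With an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

When the errors are heteroscedastic, the asymptotically optimal bandwidth of a local least squares smoother depends on the integral of the variance function. We determine how accurately this integral can be estimated, up to constant factors, for every sample size and every fixed design in the unit cube of any dimension. The mean and variance functions lie in Hölder balls of arbitrary known orders, and the errors are independent with bounded fourth moments. The minimax risk is given by a packing problem for cubes, in which the unknown mean enters only through leave-one-out interpolation errors. It is attained by a weighted sum of squared pseudo-residuals of bounded length. A second packing problem gives the minimax mean integrated squared error for the variance function itself. We deduce the exact smoothness at which the unknown mean becomes harmless for all designs, and conditional minimax rates for random designs with density bounded away from zero and infinity. When the mean has smoothness at most one, we also treat every bounded linear functional on every convex class of variance functions with values in [1, 2].

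KEY WORDS: Heteroscedasticity; Moment matching; Pilot estimation; Pseudo-residual; Variance function; Whitney extension.

## 1. INTRODUCTION

The asymptotically optimal bandwidth for local least squares regression depends on a curvature functional of the mean $m$ and on the integral $\int v(x)\,dx$ of the variance function. Ruppert, Sheather, and Wand (1995) developed plug-in rules for constant $v$. For nonconstant $v$ they suggested integrating a pilot estimate, and they left the optimal choice of its bandwidth as an open problem. Their error criteria are conditional on the design. The question behind their problem is therefore how well $\int v$ can be estimated from the design actually at hand.

Much is known for regular designs. Local polynomial estimators of $v$ were studied by Ruppert, Wand, Holst, and Hössjer (1997). Suppose that $m$ and $v$ have smoothness $s$ and $\beta$ on $[0,1]^d$. On a grid, the minimax squared error for $v$ is of order $n^{-2\beta/(2\beta+d)}+n^{-4s/d}$ (Wang, Brown, Cai, and Levine 2008; Cai, Levine, and Wang 2009). Shen, Gao, Witten, and Han (2020) found a different rate for univariate random designs. For constant variance, random design, and $1<s<d/4$, Dobriban, Mukherjee, Robins, and Wang (2026) obtained the mean squared error $n^{-4(s+1)/(d+4)}$, and Aronow and Lopatto (2026) determined the minimax risk to within a factor $\exp(C\sqrt{\log n})$. Thus designs with the same limiting density can have different rates, and each has needed its own analysis.

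In this article we give one formula that covers all designs. Clusters, gaps, replicates, and points near curves or surfaces are all allowed. We know of no earlier characterization, for either $\int v$ or $v$, that places no condition on the design.

Several ingredients are borrowed. Pseudo-residuals go back at least to Gasser, Sroka, and Jennen-Steinmetz (1986). The choice of weights by convex duality follows Donoho (1994); see also Juditsky and Nemirovski (2016). Our lower bounds use the moment-matching device of Wang et al. (2008). The reduction to disjoint bumps has a noise-free predecessor in the work of Krieg and Sonnleitner (2024) on scattered-data quadrature. Degenerate configurations are handled by the finiteness theorem of Fefferman (2005a,b). The main new steps are Lemmas 2(b) and 3. They show that a perturbation of $v$ that escapes all short pseudo-residuals can be replaced by one of comparable size that a random mean can conceal from every estimator.

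Section 2 describes the model. Sections 3 and 4 give the results for $\int v$ and for $v$, and Section 5 works out their consequences. Section 6 discusses computation and other functionals. We conclude in Section 7. All proofs are in the Appendix.

## 2. HETEROSCEDASTIC REGRESSION WITH AN ARBITRARY DESIGN

Let $x_1,\ldots,x_n$ be any points of $[0,1]^d$, not necessarily distinct, and let

$$Y_i=m(x_i)+v(x_i)^{1/2}\varepsilon_i,\qquad i=1,\ldots,n.$$

The $\varepsilon_i$ are independent, with mean zero, variance one, and $E\varepsilon_i^4\le\kappa$, where $\kappa\ge3$.

For $s>0$ put $p=\lceil s\rceil-1$. The norm $\|g\|_s$ of a function on $\mathbb R^d$ is the largest of the suprema of its absolute partial derivatives of orders $0,\ldots,p$ and the Hölder constants, with exponent $s-p$, of those of order $p$. We assume that, for given $s,\beta>0$,

$$\|m\|_s\le1,\qquad \|v\|_\beta\le2,\qquad v\ge0.\tag{1}$$

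Integrals are over $[0,1]^d$. The minimax risks of interest are

$$R_1=\inf_T\sup E\Big(T-\int v\Big)^2,\qquad R_2=\inf_{\hat v}\sup E\int(\hat v-v)^2,$$

with infima over all estimators and suprema over (1) and the error laws. Unless stated otherwise, the positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(d,s,\beta,\kappa)$.

The *leave-one-out interpolation error* at $x_i$ is

$$\delta_i=\max\{g(x_i):\ \|g\|_s\le1,\ g(x_j)=0\text{ for all }j\ne i\}.$$

It lies in $[0,1]$ and depends only on the design and $s$. When $s\le1$ it equals $\min(1,\min_{j\ne i}|x_i-x_j|^s)$.

We use the following published result (Fefferman 2005a,b). For $s\le1$ it is the classical Lipschitz extension theorem, with $q=2$ and $A=1$.

**Finiteness theorem.** *There are constants $q\ge2$ and $A\ge1$, depending only on $d$ and $s$, with the following property. Let real values be prescribed on a finite subset of $\mathbb R^d$. If the values at every $q$ or fewer points can be interpolated by a function with $\|g\|_s\le1$, then all the values can be interpolated by a function with $\|g\|_s\le A$.*

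Because $q\ge2$, the hypothesis forces agreement at tied points. The theorem therefore applies to our indexed design.

## 3. ESTIMATION OF THE INTEGRATED VARIANCE

A *cube* is an open cube in $[0,1]^d$ with sides parallel to the axes, and $r_Q$ denotes the side length of $Q$. Define

$$N(Q)=\#\{i:x_i\in Q,\ \delta_i^2<r_Q^\beta\},\qquad I(Q)=r_Q^{2\beta}N(Q).$$

A bump in $v$ supported on $Q$ can have height of order $r_Q^\beta$. The mean can imitate this extra variance wherever $\delta_i^2\ge r_Q^\beta$, and $I(Q)$ measures the information in the remaining observations. Put

$$\omega_1=\sup\Big\{\sum_Qr_Q^{\beta+d}:\ \sum_QI(Q)\le1\Big\},\tag{2}$$

where the supremum is over finite families of disjoint cubes.

A *contrast* is a unit vector $u\in\mathbb R^n$ with at most $q$ nonzero entries, and $u^TY$ is its pseudo-residual. The entries need not sum to zero. For any $u\in\mathbb R^n$, write

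$$u(g)=\sum_iu_ig(x_i),\qquad b(u)=\sup_{\|g\|_s\le1}u(g),\qquad \pi_u(w)=\sum_iu_i^2w(x_i).$$

Then $E(u^TY)^2=\pi_u(v)+u(m)^2$. To estimate a linear functional $\ell(v)$, we use a finite sum

$$T_a=\sum_ua_u(u^TY)^2.\tag{3}$$

The contrasts and real weights are chosen to make small the convex criterion

$$\Phi_\ell(a)=\sup_{\|w\|_\beta\le1}\Big|\ell(w)-\sum_ua_u\pi_u(w)\Big|+\sum_u|a_u|b(u)^2+V(a),\tag{4}$$

where $V(a)^2=\sum_i(\sum_{u:u_i\ne0}|a_u|)^2$. The three terms control the quadrature error, the bias due to the mean, and the standard deviation. None of them involves the responses.

**Theorem 1.** *For all $d\ge1$ and $s,\beta>0$, every $n$, and every design in $[0,1]^d$,*

$$R_1\asymp\omega_1^2.$$

*The upper bound is attained by (3), with $\ell(v)=\int v$, whenever $\Phi_\ell(a)\le2\inf\Phi_\ell$. The lower bound holds even if the errors are known to be standard normal.*

## 4. ESTIMATION OF THE VARIANCE FUNCTION

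To estimate $v$ itself, we must detect each bump separately. The sum in the constraint of (2) accordingly becomes a maximum. With the supremum again over finite families of disjoint cubes, put

$$\omega_2=\sup\Big\{\sum_Qr_Q^{2\beta+d}:\ \max_QI(Q)\le1\Big\}.\tag{5}$$

**Theorem 2.** *For all $d\ge1$ and $s,\beta>0$, every $n$, and every design in $[0,1]^d$,*

$$R_2\asymp\omega_2.$$

*The upper bound is attained by an estimator whose value at each point has the form (3). The lower bound holds for standard normal errors.*

## 5. THEORETICAL PERFORMANCE

Let

$$\alpha_1=\min(\beta/d,1/2),\qquad \alpha_2=\beta/(2\beta+d).$$

**Corollary 1.** *Let $j=1$ or $2$. If $2s/d\ge\alpha_j$, then for every design $R_j$ is within a constant factor of the minimax risk when $m$ is known to be zero. On the regular grid, $R_j\asymp n^{-2\alpha_j}+n^{-4s/d}$, so this threshold cannot be lowered.*

The grid rate for $j=2$ is the known one quoted in Section 1. The new point is that a mean that is harmless on the grid is harmless on every design. For the univariate problem of Ruppert et al. (1995), $s\ge1/4$ suffices, however the predictors are placed.

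Below the threshold, the fine structure of the design matters.

**Corollary 2.** *Let the $x_i$ be an independent sample from a density on $[0,1]^d$ that is bounded away from zero and infinity. Put $\gamma=\min(s,1)$ and*

$$t_n=\max\big\{n^{-\alpha_j},\ n^{-2\alpha_j(s+\gamma)/(2\gamma+\alpha_jd)}\big\}.\tag{6}$$

*Then, for $j=1,2$, the conditional minimax risk $R_j$ is of exact order $t_n^2$ in probability.*

For $j=2$ and $d=1$, (6) has the exponent found by Shen et al. (2020). For $j=1$, $\beta\ge d/2$, and $1<s<d/4$, it gives $t_n^2=n^{-4(s+1)/(d+4)}$. Thus the rate of Dobriban et al. (2026), whose two-scale configurations we use in this calculation, survives heteroscedasticity. Our supremum over $m$ and $v$ is taken after the design is drawn. Corollary 2 therefore does not close the gap in the unconditional problem of Aronow and Lopatto (2026).

## 6. COMPUTATIONAL ISSUES AND OTHER FUNCTIONALS

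The number $q$ can be large, and we do not claim a fast algorithm for (4). When $s\le1$, however, the search over contrasts can be avoided, and the theory extends to all linear functionals.

Suppose that $s\le1$ and $n\ge3$. Put $\rho_{ij}=|x_i-x_j|^s$, and let $\rho_i\le\rho_i'$ be the two smallest of the $\rho_{ij}$, $j\ne i$. Call $(i,j)$ a *couple* if each index is the unique nearest neighbor of the other. List each couple once, with $\rho_i'\le\rho_j'$. For $a\in\mathbb R^n$ define

$$M(a)=\sum_i\rho_i^2|a_i|+\sum_{\text{couples}}\rho_i\rho_i'|a_i-a_j|.$$

The Appendix assigns to each $i$, by a greedy rule, two distinct nearby partners $i'$ and $i''$. Let

$$Z_i=(Y_i-Y_{i'})(Y_i-Y_{i''}).$$

Products of this kind were used for variance estimation by Liitiäinen, Corona, and Lendasse (2010).

**Theorem 3.** *Let $s\le1$, $n\ge3$, and $\|m\|_s\le1$. Let $v$ range over any nonempty convex class $\mathcal W$ of functions with values in $[1,2]$, and let $\ell$ be linear and bounded on $\mathcal W$. For every design in $[0,1]^d$, the minimax root mean squared error for $\ell(v)$ is comparable to*

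$$\Psi=\inf_{a_0,a}\Big\{\sup_{v\in\mathcal W}\Big|\ell(v)-a_0-\sum_ia_iv(x_i)\Big|+|a|_2+M(a)\Big\}.\tag{7}$$

*The constants depend only on $(d,s,\kappa)$. The root mean squared error of $a_0+\sum a_iZ_i$ is at most a constant times the expression in braces. The lower bound holds for standard normal errors.*

The second sum in $M$ cannot be dropped. Suppose that the design consists of couples with common values $\rho\ll\rho'\le1$, and that $v$ is arbitrary in $[1,2]$. The average variance can then be estimated with error $n^{-1/2}+\rho^2$, whereas the average within-couple difference of variances has error at least of order $\rho\rho'$. So leave-one-out errors do not describe the effect of the mean on every functional. They suffice in Theorems 1 and 2 because a bump can be moved off a bounded number of points while keeping a fixed fraction of its integral.

## 7. CONCLUSION

The minimax accuracy of the integrated variance, and of the variance function, can be read off from the design through (2) and (5). This answers the minimax form of the heteroscedastic pilot estimation problem, up to constants, in all dimensions and for all orders of smoothness. We have not obtained exact constants or a plug-in formula for the bandwidth of a particular pilot smoother. Our weights also use $s$ and $\beta$, and their data-driven choice for arbitrary designs remains to be studied.

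## APPENDIX: DERIVATION OF THE MINIMAX RESULTS

Let $D$ be the dimension of the space of polynomials of degree at most $p$. We use the following consequences of Taylor's theorem and Leibniz's rule. Suppose that $\|g\|_s\le1$, that $Q$ has side $r\le1$, and that $P$ is the Taylor polynomial of $g$ at the center of $Q$. Let $\chi$ be a fixed smooth cutoff rescaled to have support in $Q$. Then

$$|\partial^\nu(g-P)|\le Cr^{s-|\nu|}\ \text{ on }Q\quad(|\nu|\le p),\qquad \|\chi(g-P)\|_s\le C.\tag{A.1}$$

Call a vector *short* if it has at most $q$ nonzero entries, and let $e_i$ be the $i$th coordinate vector.

### Interpolation and Counting

**Lemma 1.**

(a) If $|y_i|\le\delta_i$ for all $i$, then $y$ has an interpolant with $\|g\|_s\le Aq$.

(b) If $\tau>A\delta_i$, then there is a short $u$ with $u_i=1$ and $b(u)<\tau$.

(c) If $b(u)\ge\tau|u|_1$ for all short $u$ supported on an index set $G$, then $b(u)\ge\tau|u|_1/A$ for all $u$ supported on $G$.

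*Proof.* The restrictions of the unit Hölder ball to any index set form a compact convex set with support function $b$.

(a) Each $y_ie_i$ has an interpolant of norm at most 1. Summing these, we interpolate $y$ on any $q$ indices with norm at most $q$. Now apply the finiteness theorem.

(b) The vector $\tau e_i$ has no interpolant of norm at most $A$. So its restriction to some $q$ or fewer indices has none of norm at most 1. Separation gives a short $u$ with $\tau u_i>b(u)\ge0$. Divide by $u_i$.

(c) Put $y_i=\tau\operatorname{sign}(u_i)$ for $i\in G$. For every short $z$ supported on $G$, we have $z^Ty\le b(z)$. Hence $y$ can be interpolated with norm at most 1 on any $q$ indices of $G$, and with norm at most $A$ on all of $G$. Thus $Ab(u)\ge\tau|u|_1$. ∎

**Lemma 2.**

(a) A closed cube of side $r$ contains at most $C(1+r^d\tau^{-d/s})$ indices with $\delta_i\ge\tau$.

(b) Let $Q$ be a cube and $\tau>0$. Take a maximal family of contrasts with disjoint supports, all in $Q$, and with $b(u)\le\tau$. Let $k$ be its size. Then the concentric cube of half the side contains at most $2q(D+qk)$ indices with $\delta_i<c_1\tau$, where $c_1>0$ depends only on $d$ and $s$.

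*Proof.* (a) We may assume that $\tau\le1$. Any $D+1$ indices in a cell of side $h\le1$ support a vector $u$ that annihilates polynomials of degree $p$ and has $u_i=1=\max_j|u_j|$ for some $i$. By (A.1), $\delta_i\le b(u)\le Ch^s$. A cell of side $c\tau^{1/s}$ therefore contains at most $D$ indices with $\delta_i\ge\tau$. Cover the cube by such cells.

(b) Let $B$ be the union of the $k$ supports, and let $G$ be the set of remaining indices in $Q$. By maximality, $b(u)\ge\tau|u|_2\ge\tau q^{-1/2}|u|_1$ for all short $u$ supported on $G$. Lemma 1(c) gives

$$b(u)\ge\tau|u|_1/(A\sqrt q)\quad\text{for all }u\text{ supported on }G.\tag{A.2}$$

Let $S$ be the set of indices to be counted. For $i\in S$, Lemma 1(b) supplies a short $u^i$ with $u^i_i=1$ and $b(u^i)<Ac_1\tau$. Its support may leave $Q$, and its other entries may be large.

Join distinct $i,j\in S$ when $u^i_j\ne0$ or $u^j_i\ne0$. This graph has average degree at most $2(q-1)$. By Turán's theorem it has an independent set $S'$ with $|S'|\ge|S|/(2q)$.

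Let $\chi$ be a cutoff supported in $Q$ and equal to 1 on the half cube, and put $\tilde u^i_j=\chi(x_j)u^i_j$. Suppose that $|S'|>D+|B|$. Then there is $\lambda\ne0$ such that

$$u=\sum_{i\in S'}\lambda_i\tilde u^i$$

vanishes on $B$ and annihilates polynomials of degree $p$. This vector is supported on $G$. Independence of $S'$ gives $u_i=\lambda_i$ for $i\in S'$, so $|u|_1\ge|\lambda|_1>0$. On the other hand, if $\|g\|_s\le1$, then by (A.1),

$$u(g)=u(g-P)=\sum_{i\in S'}\lambda_i\,u^i\{\chi(g-P)\}\le CAc_1\tau|\lambda|_1.$$

For small $c_1$ this contradicts (A.2). Hence $|S'|\le D+qk$. ∎

**Lemma 3.** Suppose that $\|w\|_\beta\le1$ and that

$$\sum_u\{|\pi_u(w)|-b(u)^2\}_+^2\le q\tag{A.3}$$

for every family of contrasts with disjoint supports. Then $\{w\ne0\}\cap[0,1]^d$ is covered by closed dyadic cubes $R$ with disjoint interiors, each containing a cube $Q_R$ of side $c_0r_R$, such that

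$$\max_R|w|\le(2r_R)^\beta,\qquad\sum_RI(Q_R)\le1.$$

Here $c_0>0$ depends only on $(d,s,\beta)$.

*Proof.* Take the maximal closed dyadic cubes $R\subset[0,1]^d$ with $\max_R|w|>r_R^\beta$. They cover the stated set. The unit cube does not qualify, so each $R$ has a parent that does not qualify. This gives the first inequality.

Fix $R$ and write $r=r_R$. By (A.1), with $\beta$ in place of $s$, the Taylor polynomial of $w$ is $O(r^\beta)$ on $R$. Equivalence of norms on polynomials, together with (A.1), then gives

$$|w(x)-w(y)|\le Cr^\beta(|x-y|/r)^{\min(\beta,1)},\qquad x,y\in R.$$

(For $\beta\le1$ this is just the Hölder condition.) Hence $R$ contains a cube $Q$ of side $cr$ on which $w$ has one sign and $|w|\ge r^\beta/2$.

Apply Lemma 2(b) to $Q$ with $\tau=r^{\beta/2}/2$, and let $k_R$ be the size of the maximal family. Each of its contrasts has $|\pi_u(w)|-b(u)^2\ge r^\beta/4$. Families from different $R$ have disjoint supports, so (A.3) yields

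$$\sum_Rk_Rr_R^{2\beta}\le16q.$$

Divide the half cube of $Q$ into a fixed number, exceeding $2q(D+q)$, of equal cubes. One of them contains fewer than $(D+qk_R)/(D+q)\le\max(1,k_R)$ indices with $\delta_i<c_1\tau$. It therefore contains at most $k_R$ of them, also when $k_R=0$.

Shrink this cube to a cube $Q_R$ of side $c_0r$, where $c_0^\beta\le c_1^2/4$ and $16qc_0^{2\beta}\le1$. The first condition gives $N(Q_R)\le k_R$. The second then gives $\sum_RI(Q_R)\le1$. ∎

### Derivation of the Upper Bounds in Theorems 1 and 2

By (1), the absolute bias of $T_a$ is at most $2\Phi_\ell(a)$. Every contrast has $E(u^TY)^4\le C$. Replacing $Y_i$ by an independent copy therefore changes $T_a$ by at most $C\sum_{u:u_i\ne0}|a_u|$ in $L_2$. The Efron–Stein inequality gives $\operatorname{var}T_a\lesssim V(a)^2$, and so

$$E\{T_a-\ell(v)\}^2\lesssim\Phi_\ell(a)^2.\tag{A.4}$$

Let $\ell$ be the integral or a point evaluation. By symmetry, $\Phi_\ell(a)$ is the maximum over $\|w\|_\beta\le1$ of

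$$\ell(w)-\sum_ua_u\pi_u(w)+\sum_u|a_u|b(u)^2+V(a).$$

This expression is convex in $a$, and it is affine and continuous in $w$. The Hölder ball, restricted to $[0,1]^d$, is convex and compact in the uniform norm. By the minimax theorem (Fan 1953), we may exchange the infimum over $a$ and the maximum over $w$. Positive homogeneity in $a$ then gives

$$\inf_a\Phi_\ell(a)=\max_{w\in\mathcal F}\ell(w),\tag{A.5}$$

where $\mathcal F$ consists of those $w$ with $\|w\|_\beta\le1$ for which

$$\sum_ua_u\pi_u(w)\le\sum_u|a_u|b(u)^2+V(a)\quad\text{for all }a.$$

For a family with disjoint supports, take $a_u=\operatorname{sign}\{\pi_u(w)\}\{|\pi_u(w)|-b(u)^2\}_+$. Then $\sum a_u^2\le V(a)\le(q\sum a_u^2)^{1/2}$. Thus every $w\in\mathcal F$ satisfies (A.3). By Lemma 3,

$$\int|w|\le2^\beta\sum_Rr_R^{\beta+d}\le2^\beta c_0^{-\beta-d}\omega_1.$$

Together with (A.4) and (A.5), this proves the upper bound in Theorem 1.

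For Theorem 2, put $e(x)=\max_{w\in\mathcal F}w(x)$. This function is continuous, because $\mathcal F$ is equicontinuous. Let $Q^*$ be the concentric dilate of $Q$ by the factor $3/c_0$. If $e(x)>0$, then Lemma 3 provides a cube $Q$ with

$$I(Q)\le1,\qquad x\in Q^*,\qquad e(x)\lesssim r_Q^\beta.$$

Apply Vitali's covering lemma to $\{Q^*:I(Q)\le1\}$. It selects disjoint members $Q_l^*$ such that each $Q^*$ lies in the fivefold dilate of some $Q_l^*$ with $r_{Q_l}\ge r_Q/2$. Therefore

$$\int e^2\lesssim\sum_lr_{Q_l}^{2\beta+d}\le\omega_2.$$

Partition $[0,1]^d$ into small equal cells. On each cell use (3) for the value of $v$ at the center, with weights arbitrarily close to optimal. By (A.4), (A.5), and equicontinuity, the integrated risk is at most $C\int e^2$ plus a term that can be made arbitrarily small. Since some cube contains no design point, $\omega_2>0$, and that term can be absorbed. ∎

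### Derivation of the Lower Bounds in Theorems 1 and 2

Take standard normal errors and fix an even integer $J>d/s$. Lemma 2(a) gives $\sum_i\delta_i^J\le C$. By Gauss–Hermite quadrature, there is a finitely supported random variable $\xi$ whose first $J-1$ moments are those of $N(0,1)$.

We need two bounds on total variation distance. Expand translates of the normal density to order $J-1$. The remainder for a shift $y$ has $L_1$ norm at most $C|y|^J$. Moment matching therefore gives, for $\sigma\ge1$,

$$\mathrm{TV}\{\mathcal L(\sigma\varepsilon+a\xi),\,N(0,\sigma^2+a^2)\}\le C|a|^J.\tag{A.6}$$

Next, let $\Sigma_0$ and $\Sigma_1$ have all eigenvalues at least 1, and put $\Delta=\Sigma_1-\Sigma_0$. The two Kullback–Leibler divergences between the corresponding centered normal laws sum to $\frac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\frac12\|\Delta\|_F^2$. By Pinsker's inequality,

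$$\mathrm{TV}\{N(0,\Sigma_0),N(0,\Sigma_1)\}\le\|\Delta\|_F/2.\tag{A.7}$$

Let $\phi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\phi_Q$ be its rescaling to $Q$. For a finite family $\mathcal Q$ of disjoint cubes, put

$$w_{\mathcal Q}=\eta^2\sum_{Q\in\mathcal Q}r_Q^\beta\phi_Q.$$

For a small constant $\eta$ we have $\|w_{\mathcal Q}\|_\beta\le1$, because the supports are disjoint. Take $v=1+w_{\mathcal Q}$, and draw the mean values as

$$m(x_i)=\{\eta^2\delta_i^2-w_{\mathcal Q}(x_i)\}_+^{1/2}\,\xi_i,$$

with independent copies $\xi_i$ of $\xi$. For small $\eta$, Lemma 1(a) extends every realization to a function with $\|m\|_s\le1$.

Let $P_{\mathcal Q}$ be the resulting law of $Y$. By (A.6), it is within $C\eta^J\sum\delta_i^J\le C\eta^J$ of the law of independent centered normal variables with variances

$$1+\max\{\eta^2\delta_i^2,\ w_{\mathcal Q}(x_i)\}.$$

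Removing a cube $Q$ from $\mathcal Q$ changes at most $N(Q)$ of these variances, each by at most $\eta^2r_Q^\beta$. Hence (A.7) gives, for $\mathcal Q'\subset\mathcal Q$,

$$\mathrm{TV}(P_{\mathcal Q},P_{\mathcal Q'})\le C\eta^J+\eta^2\Big\{\sum_{Q\in\mathcal Q\setminus\mathcal Q'}I(Q)\Big\}^{1/2}.\tag{A.8}$$

Choose $\eta$ so that $C\eta^J+\eta^2\le1/2$.

If $\mathcal Q$ is admissible in (2), then $P_{\mathcal Q}$ and $P_\emptyset$ are within distance $1/2$. Their values of $\int v$ differ by $c\sum r_Q^{\beta+d}$. Le Cam's two-point inequality gives $R_1\gtrsim\omega_1^2$.

If $\mathcal Q$ is admissible in (5), consider all its subfamilies. Two that differ only in $Q$ have laws within distance $1/2$. Their variance functions differ only on $Q$, by $cr_Q^{2\beta+d}$ in squared $L_2$ norm. Assouad's lemma gives $R_2\gtrsim\omega_2$. (Both inequalities are in Tsybakov 2009, chap. 2.) ∎

### Derivation of Corollaries 1 and 2

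*Comparison with a known mean.* Let $n(Q)$ count all indices in $Q$, and define $\omega_j^0$ with $n(Q)$ in place of $N(Q)$. The preceding argument with $m=0$ bounds the known-mean risks below by constant multiples of $(\omega_1^0)^2$ and $\omega_2^0$. It remains to show that $\omega_j\lesssim\omega_j^0$ when $2s/d\ge\alpha_j$.

By Lemma 2(a), with $r=r_Q$,

$$n(Q)-N(Q)\le C\{1+r^{d-\beta d/(2s)}\}.\tag{A.9}$$

For $j=2$, the hypothesis is $2\beta+d\ge\beta d/(2s)$. So $I(Q)\le1$ implies $r^{2\beta}n(Q)\le C$, and it suffices to shrink each cube by a constant factor.

For $j=1$ and $\beta\le2s$, the right side of (A.9) is bounded. We may then pass to subcubes of comparable size that avoid the extra points.

For $j=1$ and $\beta>2s$, the hypothesis gives $\beta>2s\ge d/2$. Then $r^{2\beta}\{n(Q)-N(Q)\}\le Cr^d$. The sum of these terms over disjoint cubes is bounded, so shrinking again suffices.

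*Two bounds for homogeneous designs.* Fix $j$ and $t\in(0,1]$. Put

$$r_0=t^{1/\beta},\qquad k=t^{-1/\alpha_j},\qquad E_t=\{i:\delta_i^2<t\}.$$

Note that $k=\max(t^{-2},r_0^{-d})$ when $j=1$, and $k=t^{-2}r_0^{-d}$ when $j=2$.

(i) *If $|E_t|\lesssim k$, then $\omega_j\gtrsim t^j$.* Tile the unit cube by cubes whose side is a small multiple of $r_0$. If $j=1$ and $k=t^{-2}$, the whole tiling is admissible. If $j=1$ and $k=r_0^{-d}$, half the tiles have $N(Q)=0$. If $j=2$, half the tiles have $N(Q)\lesssim t^{-2}$, and hence $I(Q)\le1$.

(ii) *Consider an admissible family. Its cubes with $r_Q<4r_0$, and those containing at least $ckr_Q^d$ indices of $E_t$, contribute $O(t^j)$ to $\sum r_Q^{j\beta+d}$.* For the small cubes this follows from $\sum r_Q^d\le1$. The others have $I(Q)\gtrsim kr_Q^{2\beta+d}$. When $j=2$, this forces $r_Q\lesssim r_0$. When $j=1$, it gives $\sum r_Q^{2\beta+d}\lesssim t^2$, and the Cauchy–Schwarz inequality applies.

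*The grid.* Here $\delta_i\asymp n^{-s/d}$. A bump of width $cn^{-1/d}$ gives the lower bound, and a difference of order $p+1$ along an axis gives the upper bound. Apply (i) with $t=n^{-\alpha_j}$ and with $t=cn^{-2s/d}$. Apply (ii) with $t=C\max(n^{-\alpha_j},n^{-2s/d})$. These give the stated rate; bounded $n$ affects only the constants. The known-mean risk on the grid is $O(n^{-2\alpha_j})$, because $m=0$ belongs to the ball for every $s$. This completes Corollary 1.

*Random design: upper bound.* Constants may now depend on the bounds for the density. Let $t=t_n$ and $\epsilon=\min\{1,(t^{1/2}n^{s/d})^{1/\gamma}\}$. By (6), $k=n\epsilon^d$, and $\epsilon<1$ only if $2s<\alpha_jd$. Also $r_0\ge k^{-1/d}\ge n^{-1/d}$.

Tile the unit cube by dyadic cells of side $h\in(n^{-1/d}/2,\,n^{-1/d}]$. Call a cell *good* if it contains:

- one point in each of $D$ fixed small disjoint regions, relative to the cell, on which polynomial interpolation is uniformly stable; and
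- outside these regions, two further points within distance $c\epsilon h$ of each other.

If $\|g\|_s\le1$ and $g$ vanishes at the first $D$ points, then (A.1) gives $|g(x)-g(y)|\lesssim h^s(|x-y|/h)^\gamma$ on the cell. For small $c$, a good cell thus contains an index of $E_t$.

Goodness is preserved when points are added. We may therefore replace the sample by a Poisson sample of mean size $n/2$, apart from an event of probability at most $e^{-cn}$, on which $\omega_j\le1$. The cells are then independent, and each is good with probability at least $c\epsilon^d$.

Call a dyadic cube of side $r\ge r_0$ *deficient* if it contains fewer than $ckr^d$ good cells. For small $c$, Chernoff's bound makes the probability of this at most $\exp\{-c'(r/r_0)^d\}$.

Every cube with $r_Q\ge4r_0$ contains a closed dyadic cube of side at least $r_Q/4$. If that cube is not deficient, (ii) applies to $Q$. The remaining cubes of any disjoint family contribute at most $C\sum_{R\text{ deficient}}r_R^{j\beta+d}$. The expectation of this sum is at most

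$$C\sum_{\text{dyadic }r\ge r_0}r^{j\beta}\exp\{-c'(r/r_0)^d\}\lesssim t^j.$$

Hence $E\omega_j\lesssim t^j$.

*Random design: lower bound.* By (i) and Markov's inequality, it suffices to prove that $P(\delta_i^2<t)\lesssim\epsilon^d$. This is trivial unless $\epsilon$ is small. For $s\le1$ it follows from the nearest-neighbor formula for $\delta_i$.

Let $s>1$. Then $\epsilon<1$ implies $d>4$. If $\delta_i^2<t$, Lemma 1(b) gives a short $u$ with $u_i=1$ and $b(u)\lesssim\epsilon h^s$. Consider the other points of its support that lie within distance $h$ of $x_i$. Write them as $x_i+hy_1,\ldots,x_i+hy_l$, with $|y_1|\le\cdots\le|y_l|$ and $l<q$. Let $\theta$ be the angle between $y_1$ and $y_2$, and put

$$\Gamma=|y_1|\,(|y_2|\sin\theta)^{1/2}\,|y_3|\cdots|y_l|.$$

Take $\Gamma=|y_1|$ when $l=1$, and $\Gamma=1$ when $l=0$.

The polynomial $\prod_{\nu=1}^l(1-y^Ty_\nu/|y_\nu|^2)$ equals 1 at the origin and vanishes at every $y_\nu$. Its first two factors can be replaced by one affine function, with the same properties at $0,y_1,y_2$, whose gradient has length at most $2/(|y_1|\sin\theta)$. The better of these two polynomials has coefficients of order at most $1/\Gamma$. Multiply it by a cutoff supported in the unit ball and equal to 1 at the origin, rescale, and apply $u$. This gives $b(u)\gtrsim h^s\Gamma$, so $\Gamma\lesssim\epsilon$.

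For small $\epsilon$ the case $l=0$ is excluded. Since $nh^d\le1$, a union bound over tuples of points bounds the probability by a constant times the sum over $l$ of the volumes of $\{\Gamma\lesssim\epsilon\}$. For $l=1$ this volume is $O(\epsilon^d)$. For $l\ge2$, integrating first over $|y_1|$ bounds it by

$$C\epsilon^d\int(|y_2|\sin\theta)^{-d/2}\,|y_3|^{-d}\cdots|y_l|^{-d},$$

where the integral is over the direction of $y_1$ and over $|y_2|\le\cdots\le|y_l|\le1$. The angular integral is finite because $d>2$. Integration over $y_2$ leaves a factor $|y_3|^{d/2}$, integration over $y_3$ leaves $|y_4|^{d/2}$, and so on. The integral is therefore finite. ∎

### Derivation of Theorem 3

Distances in this subsection refer to the pseudometric $\rho$.

*Choice of partners.* Let $S_i$ consist of $i$ and two nearest other indices. Examine the indices in increasing order of $\rho_i'$. Call $i$ a *center* if $S_i$ is disjoint from the triples of all earlier centers. Attach each $i$ to a center $z$ with $S_z\cap S_i\ne\emptyset$ and $\rho_z'\le\rho_i'$, so that $\rho_{iz}\le2\rho_i'$.

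For each center $z$, make a list consisting of $S_z$ followed by its other attached indices in increasing order of $\rho'$. An attached member of $S_z$ takes the other two members as partners. Every other attached index takes its two predecessors in the list. The partners of $i$ then lie within $4\rho_i'$ of it. Each index appears in at most two lists, and so is a partner at most eight times.

Finally, for each couple $(i,j)$, choose a partner $l\ne j$ of $i$. Reassign the partners $j,l$ to $i$ and the partners $i,l$ to $j$.

*Upper bound.* Each response enters a bounded number of the $Z_i$, and $EZ_i^2\le C$. Thus $\operatorname{var}(\sum a_iZ_i)\lesssim|a|_2^2$. Also $EZ_i=v(x_i)+B_i$, where

$$B_i=\{m(x_i)-m(x_{i'})\}\{m(x_i)-m(x_{i''})\}.$$

If $i$ is not in a couple, then $\rho_i'\le2\rho_i$, so $|B_i|\le64\rho_i^2$. For a couple,

$$B_i+B_j=\{m(x_i)-m(x_j)\}^2\le\rho_i^2,\qquad |B_i-B_j|\le9\rho_i\rho_i'.$$

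Therefore $|\sum a_iB_i|\lesssim M(a)$, and the upper bound follows.

*Lower bound.* The function $|a|_2+M(a)$ is the support function of a convex body $\mathcal S$ with the origin in its interior. Its elements have the form $y+z$, where $|y|_2\le1$ and

$$z=\sum_i\tau_i\rho_i^2e_i+\sum_{\text{couples}}\tau_{ij}\rho_i\rho_i'(e_i-e_j),\qquad|\tau_i|,|\tau_{ij}|\le1.$$

Optimizing (7) over $a_0$ and applying Fenchel duality gives

$$\Psi=\sup\{\ell(w):\ w\in(\mathcal W-\mathcal W)/2,\ (w(x_i))_i\in\mathcal S\}.$$

Take such a $w=(v'-v_0)/2$, with design values $y+z$. For small $\eta$, the function $v_1=v_0+\eta^2w$ belongs to $\mathcal W$ by convexity.

Enumerate as $\psi_\nu$ the vectors $\rho_ie_i$ and, for each couple, the two vectors

$$\psi^\pm=\{\rho_i'(e_i+e_j)\pm\rho_i(e_i-e_j)\}/2.$$

Because

$$\psi^+\psi^{+T}-\psi^-\psi^{-T}=\rho_i\rho_i'(e_ie_i^T-e_je_j^T),$$

we can write $\operatorname{diag}(z)=\sum_\nu\tau_\nu\psi_\nu\psi_\nu^T$ with $|\tau_\nu|\le1$.

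Consider any linear combination of the $\psi_\nu$ with coefficients in $[-1,1]$. The part contributed by a couple has entries at most $\rho_i'$ in absolute value, and these differ by at most $2\rho_i$. The couple is at distance at least $\rho_i'$ from all other indices. It follows that the combination has bounded entries and Lipschitz constant at most 4. It therefore extends to a function with $\|g\|_s\le C$.

The points with $\rho_i\ge t$ are $t$-separated. So are the first members of the couples with $\rho_i'\ge t$. Each set has at most $Ct^{-d/s}$ members, and so $\sum_\nu|\psi_\nu|_2^J\le C$.

Under $v_1$, take the mean vector to be $\eta\sum_\nu\xi_\nu\psi_\nu$. Under $v_0$, take it to be $\eta\sum_\nu(1+\tau_\nu)^{1/2}\xi_\nu\psi_\nu$. For small $\eta$, both priors are supported on $\|m\|_s\le1$.

Replace the $\xi_\nu$ one at a time by standard normal variables. The noise covariance has all eigenvalues at least 1. So (A.6), applied along $\psi_\nu$, shows that each law of $Y$ changes by at most $C\eta^J\sum|\psi_\nu|_2^J\le C\eta^J$ in total. The two resulting normal covariance matrices differ by $\eta^2\operatorname{diag}(y)$. By (A.7), the original laws are within distance $1/2$ for small $\eta$.

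The two values of $\ell$ differ by $\eta^2\ell(w)$. Le Cam's inequality and the supremum over $w$ complete the proof. ∎
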